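# Exact Trade-offs Between Adaptiveness and Consistency of Online Ensemble Learning Under a Small Unknown Margin

Claude

*Autonomous unpublished manuscript*

**Summary**

Young, Yao and Zhang measure an ensemble learning algorithm by the mean length of one excursion from the preferred expert and of one stay at it. This paper determines how far their algorithms can be improved over a whole run. The concept is i.i.d. on a fixed number $N$ of values. The preferred value has probability $(1+\Delta)/2$, where $\Delta>0$ is unknown and tends to zero. In worst-case expectation, Winnow spends about $1/(2\Delta^2)$ iterations on other experts and switches about $N/(2\Delta)$ times. For every $r>1/2$, we show that allowing $(r+o(1))/\Delta^2$ such iterations reduces the least possible number of switches to $(s(r)+o(1))\ln(1/\Delta)$, and we find $s(r)$ exactly. We also find the exact trade-off for algorithms that, like Winnow, visit the experts cyclically and restart one stopping rule at each visit. For them, the logarithm is replaced by a power of $1/\Delta$.

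**KEYWORDS:** Adaptiveness and consistency, Ensemble learning, Lower bounds, Square-root boundaries

## 1 | INTRODUCTION

A robot that learns a person's preference should soon act on that preference, and it should seldom change its behavior. Young, Yao and Zhang [1] quantify these goals by two mean hitting times. Adaptiveness $t_A$ is the time needed to return to the preferred expert after leaving it. Consistency $t_C$ is the length of a stay at that expert. They compute both for the Weighted Majority Algorithm (WMA), Winnow, and their Multiple Expert Algorithm (MEA).

These metrics describe a single visit, and on a fixed concept they are easy to saturate (Remark 1). The goals conflict once the visits are added up. We therefore count all iterations spent away from the preferred expert and all switches between experts. Both totals are infinite for WMA and MEA. Winnow is asymptotically optimal for the first, but it switches very often when the preference is slight, although its $t_C$ is infinite.

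**Main Contributions** Let the concept be i.i.d., let $N$ be fixed, and let the preferred value have probability $(1+\Delta)/2$ with $\Delta\to0$ unknown. We obtain two exact trade-offs for the worst-case expected totals.

1. Among all algorithms, the optimal pairs are $r/\Delta^2$ non-preferred iterations and $s\ln(1/\Delta)$ switches, where
$$r=\frac{c\,e^{c^2/2}}{2\int_0^c e^{u^2/2}du},\qquad s=\frac1{\sqrt{2\pi}\int_0^c e^{u^2/2}du},\qquad c>0 .$$
The lower bound allows randomization and full observation of the concept. A deterministic algorithm attains it from success/error feedback, for every $N$ (Propositions 1 and 2).

2. Call an algorithm a *renewal algorithm* if it visits the experts cyclically and restarts the same stopping rule at each visit. For $0<\gamma<1$, we find the least constant $r=\rho(\gamma)$ that a renewal algorithm can achieve with $O(\Delta^{-\gamma})$ switches (Propositions 3 and 4). It tends to infinity as $\gamma\to0$.

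For example, accepting 9% more non-preferred iterations than Winnow lowers the asymptotic number of switches from $N/(2\Delta)$ to $0.77\ln(1/\Delta)$.

**Related Literature** For $N=2$ the model is the symmetric two-armed bandit. There, following the leader is optimal when switching is free [2,3]. Bounded regret is known to be possible when a level separating the best arm from the others is given [4]. Work on limited switching [5,6,7] establishes minimax rates over a finite horizon. Our horizon is infinite, and one algorithm must serve every margin.

The order $\ln(1/\Delta)$ is what the standard doubling trick suggests. The need for unboundedly many switches is in the spirit of Farrell's iterated-logarithm bound for irrevocable tests [8], recently generalized in [9]. These arguments do not give the optimal curves above, which to our knowledge are new.

Hysteresis is a familiar response to switching costs. Cohen et al. [10] relate it to confidence intervals in a small-cost approximation, and Zhitlukhin [11] studies revisable tests between two known drifts. Chandrasekaran and Karp [12] optimize a restarting search among coins with known biases. Square-root boundaries have a long history [13,14,15] and give the optimal anytime regret for two experts [16].

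Our lower bounds use likelihood-ratio mixtures, as in Robbins [17], and sign-change arguments of the kind developed by Karlin [18]. Our upper bounds use Wiener's Tauberian theorem [19] and a tail estimate from [15]. Both are stated where needed.

Section 2 gives the algorithms and problems. Section 3 expresses the two totals through random walks. Section 4 establishes the trade-offs, Section 5 evaluates them numerically, and Section 6 concludes.

## 2 | ENSEMBLE LEARNING ALGORITHMS

We use the model of [1] with a concept that does not drift during the run.

**Assumption 1.** The values $X_1,X_2,\dots$ are i.i.d. on $\{1,\dots,N\}$ with law $p$, where $N\ge2$. Some value $\alpha$ has $p_\alpha=(1+\Delta)/2$, with *margin* $\Delta\in(0,1)$.

Expert $i$ always predicts $i$. At iteration $t$ the algorithm selects an expert $\lambda_t$, using past feedback and private randomness. It receives the score $\xi_t=1$ if $\lambda_t=X_t$ and $\xi_t=-1$ otherwise. It knows $N$ but not $p$, $\alpha$ or $\Delta$.

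### 2.1 | Three Algorithms

A *renewal algorithm* visits the experts in the order $1,2,\dots,N,1,\dots$. A visit lasts $\tau$ iterations, where $1\le\tau\le\infty$ is a stopping time of that visit's scores and of fresh private randomness. Every visit uses the same rule.

The Markov chains in [1, Section 3] show that WMA and Winnow are renewal algorithms. WMA leaves at the first error, and Winnow leaves when errors first outnumber successes. Algorithm 1 uses a growing tolerance instead. All three algorithms below have a parameter $c>0$.

**Algorithm 1** Square-Root Renewal

1. Let $Z_t$ be errors minus successes in the first $t$ iterations of the current visit.
2. Move to the next expert as soon as $Z_t\ge c\sqrt t+1$.

Algorithm 2 handles a pair of experts $i<i'$ and keeps its evidence when it switches. Its clock $t$ counts only the iterations in which it is used.

**Algorithm 2** Hysteresis Counter

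1. Set $Z_0=0$ and $\sigma_0=1$.
2. At step $t$, select $i$ if $\sigma_{t-1}=1$ and $i'$ otherwise. On receiving the score $\xi$, set $Z_t=Z_{t-1}+\sigma_{t-1}\xi$.
3. Set $\sigma_1=Z_1$. For $t\ge2$, set $\sigma_t=\operatorname{sign}Z_t$ if $|Z_t|\ge c\sqrt t$, and $\sigma_t=\sigma_{t-1}$ otherwise.

Algorithm 3 keeps one counter for each pair of experts and never resets it. Put
$$n_j=2^{j^2},\qquad \varepsilon_j=2j/\sqrt{n_j},\qquad h_j=2j\sqrt{n_{j+2}}.$$

**Algorithm 3** $N$-Expert Hysteresis, epoch $j=1,2,\dots$

1. If epoch $j-1$ certified an expert, that expert is the only candidate.
2. Otherwise run a *test phase*: select each expert in turn for $n_j$ iterations. The candidates are the experts whose mean score in this phase is at least $-\varepsilon_j$.
3. Run a *main phase* of $n_{j+2}$ iterations. With one candidate, select it throughout. With two, use their counter. In all other cases select expert 1.
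4. Certify the first expert, if any, whose total score in this main phase is at least $h_j$.

### 2.2 | Problem Formulation

Taking suprema over all concepts of margin $\Delta$, define
$$M(\Delta)=\sup_p E\,\#\{t:\lambda_t\ne\alpha\},\qquad S(\Delta)=\sup_p E\,\#\{t:\lambda_{t+1}\ne\lambda_t\}.$$
A small $M$ means good adaptiveness, and a small $S$ means good consistency. The *adaptation cost* of an algorithm is
$$\mathcal A=\limsup_{\Delta\to0}\Delta^2M(\Delta).$$

**Problem 1.** Given a bound on $\mathcal A$, find the slowest possible growth of $S(\Delta)$ as $\Delta\to0$.

**Problem 2.** Find the least $\mathcal A$ among renewal algorithms with $S(\Delta)=O(\Delta^{-\gamma})$.

*Remark 1.* Suppose each visit follows Winnow with probability $\epsilon$ and otherwise lasts one iteration. Then $t_C=\infty$. For a fixed concept, $t_A$ tends to $N-1$ as $\epsilon\to0$, which is the least possible value for a cyclic algorithm. Yet $M$ and $S$ tend to infinity. This is why we optimize the totals. Lemma 5 relates them to $t_A$.

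## 3 | RANDOM WALK MODELS

Throughout, $\Delta=\tanh\theta$. Under $P_\theta$, let $Z_t$ be a walk from 0 with i.i.d. $\pm1$ steps of mean $\tanh\theta$. Define
$$\Lambda_\theta(t,y)=\frac{e^{\theta y}}{\cosh^t\theta},\qquad D_\theta=\Lambda_\theta-\Lambda_{-\theta}=\frac{2\sinh\theta y}{\cosh^t\theta}.$$
Then $\Lambda_\theta(t,Z_t)$ is the likelihood ratio of $P_\theta$ to $P_0$ up to time $t$. We will often use
$$e^{\theta^2/3}\le\cosh\theta\le e^{\theta^2/2}\quad(|\theta|\le1),\qquad \Lambda_{a/\sqrt t}(t,z\sqrt t)\to e^{az-a^2/2},\tag{1}$$
where the limit as $t\to\infty$ is locally uniform in $(a,z)$. Let
$$K(z)=\int_0^\infty 2\sinh(az)\,e^{-a^2/2}\frac{da}a=\sqrt{2\pi}\int_0^ze^{u^2/2}du,\qquad r(c)=\frac{K''(c)}{2K(c)}.\tag{2}$$
The two expressions for $K$ vanish at 0 and have the same derivative.

Since $K'''=(1+z^2)K'$, the number $2r(c)$ is the mean of $1+u^2$ on $[0,c]$ with weight $K'(u)$. Hence $r$ increases strictly from $1/2$ to $\infty$, and $2r(c)<1+c^2$.

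### 3.1 | General Algorithms

A *sign process* is a sequence $\sigma_t\in\{\pm1\}$, $t\ge0$, where $\sigma_t$ is determined by $Z_0,\dots,Z_t$ and private randomness. It is *regular* if $\sigma_t\ne\sigma_{t-1}$ implies $\sigma_tZ_t\ge0$. For $\theta>0$ put
$$e_t=P_\theta(\sigma_t=-1)+P_{-\theta}(\sigma_t=1),\qquad m(\theta)=\sum_{t\ge0}e_t,$$
$$\nu(t,y)=P_0(\sigma_t\ne\sigma_{t-1},\,|Z_t|=y),\qquad V(n)=\sum_{1\le t\le n}\sum_y\nu(t,y).$$

**Lemma 1.** For every algorithm, even one that observes each $X_t$, there is a regular sign process such that, for all $\theta>0$ and all $n$,
$$m(\theta)\le2M(\Delta),\qquad V(n)\le S(\Delta)\cosh^n\theta .$$

*Proof.* Consider concepts supported on $\{1,2\}$. Let $Z$ step up when $X_t=1$ and down when $X_t=2$. Then $P_\theta$ and $P_{-\theta}$ describe two concepts of margin $\Delta$.

Set $d_t=1,-1,0$ according as $\lambda_{t+1}$ is 1, 2, or another expert. Let $\sigma_0=d_0$ if $d_0\neq0$, and $\sigma_0=1$ otherwise. For $t\ge1$, let $\sigma_t=d_t$ if $d_t\ne0$ and $d_tZ_t\ge0$, and let $\sigma_t=\sigma_{t-1}$ otherwise. This process is regular.

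The probabilities of $\lambda_{t+1}\neq\alpha$ under the two concepts sum to
$$E_0\big[\Lambda_\theta1_{d_t\ne1}+\Lambda_{-\theta}1_{d_t\ne-1}\big].$$
If $d_t\ne\sigma_t$, the integrand is at least $\max(\Lambda_\theta,\Lambda_{-\theta})$. So replacing $d_t$ by $\sigma_t$ cannot increase it. This proves the first inequality.

The sequence $d$ must change between successive changes of $\sigma$, and also by the time of the first one. Thus $\sigma$ changes no more often than the algorithm switches. Averaging over the two concepts gives
$$S(\Delta)\ge\sum_{t,y}\nu(t,y)\frac{\cosh\theta y}{\cosh^t\theta}\ge \frac{V(n)}{\cosh^{n}\theta}.\qquad\square$$

**Lemma 2.** If $\sigma$ is regular and $e_t\to0$, then
$$\sum_{t,y}\nu D_\theta=1,\qquad\sum_{t,y}t\,\nu D_\theta=m(\theta).\tag{3}$$

*Proof.* A change of measure and regularity give
$$e_{t-1}-e_t=E_0\big[1_{\sigma_t\ne\sigma_{t-1}}D_\theta(t,\sigma_tZ_t)\big]=\sum_y\nu(t,y)D_\theta(t,y)\ge0.$$
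Since $e_0=1$, these differences form a probability distribution with tail $e_t$. Its mean is $\sum_te_t$. $\square$

*Remark 2.* For any sign process,
$$e_t\ge E_0\min(\Lambda_\theta,\Lambda_{-\theta})=2P_\theta(Z_t<0)+P_\theta(Z_t=0).$$
The expected number of visits to $-k\le0$ is $e^{-2\theta k}/\Delta$. Summing gives $m(\theta)\ge1/\Delta^2$, so every algorithm has $\mathcal A\ge1/2$. This is the classical optimality of following the leader.

### 3.2 | Hysteresis Counter

Line 3 of Algorithm 2 defines a regular sign process. Write $m_c$ and $V_c$ for its functions $m$ and $V$.

**Lemma 3.** We have $\theta^2m_c(\theta)\to2r(c)$ as $\theta\to0$, and $V_c(n)\sim\ln n/(2K(c))$ as $n\to\infty$.

*Proof.* See Appendix A.1. $\square$

When $N>2$, the drift of a counter can depend on which of its two experts is selected. The next lemma covers this case.

**Lemma 4.** Suppose each step of $Z$ has conditional mean in $[\Delta,b]$ given the past, where $\Delta\le b\le1$. For either value of $\sigma_0$, the counter satisfies:

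(i) $E\,\#\{t\ge0:\sigma_t=-1\}\le1+m_c(\theta)/2$.

(ii) The expected number of sign changes up to step $n$ is at most $V_c(n)+C(1+\ln(1+b^2n))$, where $C$ depends only on $c$.

*Proof.* See Appendix A.2. $\square$

### 3.3 | Renewal Algorithms

Here $Z_t$ denotes errors minus successes within one visit. Then $P_{-\theta}$ describes the preferred expert, and $P_\theta$ describes an expert with success probability $(1-\Delta)/2$. Put
$$T(\theta)=E_\theta\tau,\qquad L(\theta)=P_{-\theta}(\tau=\infty).$$
As in [1], $t_A$ is the sum of the mean visit lengths at the non-preferred experts, maximized over concepts of margin $\Delta$. In particular, $t_A\ge T(\theta)$.

**Lemma 5.** A renewal algorithm has $M(\Delta)=t_A/L(\theta)$. If this is finite, then $S(\Delta)=N/L(\theta)-1$.

*Proof.* If $t_A=\infty$ or $L=0$, concepts with $\alpha=N$ show that $M=\infty$. Otherwise the number of visits to $\alpha$ is geometric with mean $1/L$. Each is preceded by at most one pass through the other experts. When $\alpha=N$, each is preceded by exactly one full pass. The visits are independent, and both formulas follow. $\square$

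Winnow has $L=2\Delta/(1+\Delta)$ by the gambler's ruin formula, and $t_A=1/\Delta+N-2$ by [1, Proposition 4]. So it has $\mathcal A=1/2$ and $S\sim N/(2\Delta)$. Under WMA and MEA every visit ends almost surely, so $M=S=\infty$.

Let $\pi(t,y)=P_0(\tau=t,Z_t=y)$. If $T(\theta)<\infty$, a change of measure and Wald's identity give the absolutely convergent sums
$$\sum\pi\Lambda_\theta=1,\qquad\sum t\,\pi\Lambda_\theta=T,\qquad\sum y\,\pi\Lambda_\theta=\Delta T,\qquad\sum\pi D_\theta=L.\tag{4}$$

## 4 | ADAPTIVENESS AND CONSISTENCY ANALYSIS

The weights $\nu$ and $\pi$ do not depend on the margin, but (3) and (4) must hold at every small margin. We obtain lower bounds by integrating these identities over $\theta$ and bounding the contribution of each point $(t,y)$.

### 4.1 | The Trade-off for General Algorithms

**Proposition 1.** Under Assumption 1, let $c>0$. Every algorithm with $\mathcal A\le r(c)$, even one that observes each $X_t$, satisfies
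$$\liminf_{\Delta\to0}\frac{S(\Delta)}{\ln(1/\Delta)}\ge\frac1{K(c)}.$$

*Proof.* Put $\ell=1+c^2$ and $f=K''-\ell K$. Then $f'(z)=(z^2-c^2)K'(z)$. So $f(z)\to\infty$ as $z\to\infty$, and the minimum of $f$ on $[0,\infty)$ is $-\kappa$, where
$$\kappa=(\ell-2r(c))K(c)>0.$$

Take the sign process of Lemma 1 and fix $0<\epsilon<\ell-2r(c)$. Choose $\theta_0\in(0,1]$ such that $\theta^2m(\theta)\le2r(c)+\epsilon$ on $(0,\theta_0]$. For $0\le\delta<\theta_0$ and real $y\ge0$, define
$$H_t^\delta(y)=\int_\delta^{\theta_0}(\theta^2t-\ell)\,D_\theta(t,y)\frac{d\theta}\theta .$$

**Step 1: a bound for $\delta=0$.** Substitute $a=\theta\sqrt t$. By (1) and dominated convergence, $H^0_t(z\sqrt t)\to f(z)$ locally uniformly in $z$.

Choose $z_0>0$ with $f(z_0)>0$, and put $y_0=z_0\sqrt t$. For $y\ge y_0$, the ratio $R(\theta)=\sinh\theta y/\sinh\theta y_0$ is nondecreasing, because $x\coth x$ is increasing. With $\theta_*=\sqrt{\ell/t}$, we therefore have $(\theta^2t-\ell)(R(\theta)-R(\theta_*))\ge0$. Hence
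$$H_t^0(y)\ge R(\theta_*)H_t^0(y_0),$$
which is positive for large $t$. So there is $t_0$ such that $H^0_t(y)\ge-\kappa-\epsilon$ for all $t\ge t_0$ and $y\ge0$.

**Step 2: truncation.** If $t>\ell/\delta^2$, the integrand of $H_t^\delta$ is nonnegative. Otherwise the integrand is nonpositive on $(0,\delta)$, so $H_t^\delta\ge H_t^0$. Only finitely many pairs $(t,y)$ with $t<t_0$ carry mass. Thus
$$\sum\nu H^\delta_t\ge-C-(\kappa+\epsilon)V(\ell/\delta^2),$$
with $C$ independent of $\delta>0$.

**Step 3: summation.** Both series in (3) have nonnegative terms and are bounded on $[\delta,\theta_0]$. By Fubini's theorem,
$$\sum\nu H_t^\delta=\int_\delta^{\theta_0}(\theta^2m(\theta)-\ell)\frac{d\theta}\theta\le-(\ell-2r(c)-\epsilon)\ln\frac{\theta_0}\delta .$$
Compare this with Step 2. Letting $\delta\to0$ and then $\epsilon\to0$ gives
$$\liminf_{n\to\infty} \frac{V(n)}{\ln n}\ge\frac1{2K(c)}.$$
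Finally, use Lemma 1 with $n=\lfloor\theta^{-2}/\ln(1/\theta)\rfloor$. For this choice, $\cosh^n\theta\to1$ and $\ln n\sim2\ln(1/\Delta)$. $\square$

**Proposition 2.** Under Assumption 1, for every fixed $N\ge2$ and $c>0$, Algorithm 3 has $\mathcal A=r(c)$ and $S(\Delta)\sim\ln(1/\Delta)/K(c)$ as $\Delta\to0$.

*Proof.* See Appendix A.3. $\square$

### 4.2 | The Trade-off for Renewal Algorithms

For $0<\gamma<1$, define
$$F(z)=F_\gamma(z)=\int_0^\infty a^{-1-\gamma}\big(e^{az-a^2/2}-1\big)\,da .$$
We have $F'>0$, $F''>0$ and $F(0)<0$. So $F$ has a unique zero $c_\gamma>0$. Integration by parts gives
$$zF'(z)-F''(z)=\gamma F(z).\tag{5}$$
Set
$$\rho(\gamma)=\frac{F''(c_\gamma)}{F(c_\gamma)-F(-c_\gamma)}.\tag{6}$$

**Proposition 3.** Under Assumption 1, let $0<\gamma<1$. Every renewal algorithm with $S(\Delta)=O(\Delta^{-\gamma})$ as $\Delta\to0$ has $\mathcal A\ge\rho(\gamma)$.

*Proof.* Write $c=c_\gamma$ and $\rho=\rho(\gamma)$. We will use the following observation twice.

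(∗) Suppose $w\le0$ to the left of $a_0$, $w\ge0$ to the right of $a_0$, and $w$ is not almost everywhere zero. Then $e^{-a_0z}\int w(a)e^{az}da$, if finite for all $z$, is strictly increasing. So the integral changes sign at most once, from negative to positive.

**Step 1: the limiting inequality.** Let
$$g(z)=F''(z)+\mu\gamma F(z)-\rho\,(F(z)-F(-z)).$$
By (6), $g(c)=0$. Since $F'(c)>0$, we can choose $\mu\in\mathbb R$ so that $g'(c)=0$. Now
$$g'(z)=\int_0^\infty a^{-\gamma}e^{-a^2/2}\big[(a^2+\mu\gamma-\rho)e^{az}-\rho e^{-az}\big]da .$$
Reflecting the last term onto $a<0$ puts this in the form (∗). Hence $g(z)>0$ for $z\ne c$. By (5), $g(0)=(1-\mu)F''(0)$, so $\mu<1$.

Suppose that $\mathcal A<\rho$. Choose $\epsilon>0$ and $\theta_0\in(0,1]$ so small that
$$\epsilon F''(c)<\min\{g(c-1),g(c+1)\}$$
and $(1+\epsilon)\theta\Delta M(\Delta)\le\rho-\epsilon$ on $(0,\theta_0]$. Lemma 5 gives $T\le LM$. Therefore $T$ is bounded on compact subsets of $(0,\theta_0]$, and
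$$(1+\epsilon)\theta\Delta T-\rho L\le-\epsilon L\qquad(0<\theta\le\theta_0).\tag{7}$$

**Step 2: the discrete inequality.** For real $y$, put
$$Q_t(y)=\int_0^{\theta_0}\theta^{-1-\gamma}\big[(1+\epsilon)\theta\Delta t\,\Lambda_\theta+\mu\gamma(\Lambda_\theta-1)-\rho D_\theta\big]d\theta .$$
Substitute $a=\theta\sqrt t$ and $y=z\sqrt t$, with $z$ in a compact set. By (1), the bracket is $O(\min(a,1))$ uniformly in $t$. Dominated convergence gives, locally uniformly,
$$t^{-\gamma/2}Q_t(z\sqrt t)\to g(z)+\epsilon F''(z)>0.$$
So for $t$ at least some $t_0$, the function $Q_t$ is positive on $[(c-1)\sqrt t,(c+1)\sqrt t]$. It is also larger at both endpoints than at the midpoint. Its derivative
$$Q_t'(y)=\int_0^{\theta_0}\frac{\theta^{-\gamma}}{\cosh^t\theta}\Big[\big((1+\epsilon)t\,\theta\tanh\theta+\mu\gamma-\rho\big)e^{\theta y}-\rho e^{-\theta y}\Big]d\theta$$
again has the form (∗). Thus $Q_t$ is decreasing to the left of this interval and increasing to the right. It follows that $Q_t(y)>0$ for all $y$ when $t\ge t_0$.

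**Step 3: truncation.** Define
$$B_\theta(t,y)=(1+\epsilon-\mu)\theta\Delta t+\mu\theta y-\rho(1-e^{-2\theta y}),$$
$$I^\delta_t(y)=\int_\delta^{\theta_0}\theta^{-1-\gamma}\Lambda_\theta B_\theta\,d\theta+|\mu|\theta_0^{-\gamma}(\Lambda_{\theta_0}+1).$$
Since $\partial_\theta\Lambda_\theta=(y-\Delta t)\Lambda_\theta$, integration by parts yields
$$\int_0^{\theta_0}\theta^{-1-\gamma}\Lambda_\theta B_\theta\,d\theta=Q_t+\mu\theta_0^{-\gamma}(\Lambda_{\theta_0}-1).$$
Hence $I^0_t\ge Q_t$. Moreover,
$$B_\theta/\theta=(1+\epsilon-\mu)\,t\tanh\theta+\mu y-2\rho\int_0^ye^{-2\theta x}dx$$
is nondecreasing in $\theta$ for either sign of $y$, because $\mu<1$.

If $B_\delta\ge0$, it follows that $I_t^\delta\ge0$. If $B_\delta<0$, the integrand is negative on $(0,\delta)$, so $I_t^\delta\ge I_t^0$. In both cases $I_t^\delta\ge\min(0,Q_t)$. By Step 2, $\sum\pi I^\delta_t\ge-C$ with $C$ independent of $\delta>0$.

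**Step 4: summation.** By (4),
$$\sum\pi\Lambda_\theta B_\theta=(1+\epsilon)\theta\Delta T-\rho L.$$
The sum of absolute values is $O(1+T)$, so Fubini's theorem applies on $[\delta,\theta_0]$. Step 3 and (7) now give
$$\epsilon\int_\delta^{\theta_0}\theta^{-1-\gamma}L(\theta)\,d\theta\le C+2|\mu|\theta_0^{-\gamma}.$$
But $L=N/(S+1)$ is at least a positive multiple of $\theta^\gamma$ near 0. The left side therefore diverges as $\delta\to0$, a contradiction. $\square$

**Proposition 4.** Under Assumption 1, for every fixed $N\ge2$ and $0<\gamma<1$, Algorithm 1 with $c=c_\gamma$ has $\Delta^2M(\Delta)\to\rho(\gamma)$ and $S(\Delta)=\Theta(\Delta^{-\gamma})$ as $\Delta\to0$.

*Proof.* See Appendix A.4. $\square$

### 4.3 | Comparisons among the Algorithms

Algorithm 3 has a finite adaptation cost and switches logarithmically often. No renewal algorithm does both.

**Corollary 1.** If a renewal algorithm has $\mathcal A<\infty$, then $\limsup_{\Delta\to0}\Delta^\gamma S(\Delta)=\infty$ for some $\gamma>0$.

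*Proof.* For each fixed $z$, we have $F_\gamma(z)\to-\infty$ as $\gamma\to0$. Hence $c_\gamma\to\infty$. By (6), $\rho(\gamma)$ is at least the mean of $a^2$ under the density proportional to $a^{-1-\gamma}\sinh(ac_\gamma)e^{-a^2/2}$. For fixed $R$, the mass of $(0,R]$ is exponentially smaller than that of $[R+1,R+2]$ as $c_\gamma\to\infty$. So $\rho(\gamma)\to\infty$. Apply Proposition 3 with $\rho(\gamma)>\mathcal A$. $\square$

For general algorithms, expanding (2) gives the two ends of the optimal curve $s=1/K(c)$:
$$s\sim\frac1{\sqrt{12\pi(r-1/2)}}\quad(r\downarrow1/2),\qquad s\sim\sqrt{\frac r{\pi e}}\;e^{-r}\quad(r\to\infty).$$
Any constant above Winnow's $1/2$ permits $O(\ln(1/\Delta))$ switches. By Proposition 1, the constant $1/2$ itself does not, and no finite constant permits $o(\ln(1/\Delta))$ switches.

## 5 | NUMERICAL VALUES

Table 1 evaluates (2) and (6). The entries are leading terms as $\Delta\to0$, not simulation results.

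**TABLE 1** Adaptation cost and expected number of switches

| Algorithm | $\mathcal A$ | $S(\Delta)$ |
|---|---|---|
| WMA, MEA | $\infty$ | $\infty$ |
| Winnow | 0.500 | $N/(2\Delta)$ |
| Algorithm 1, $\gamma=1/2$, $c\approx0.765$ | 0.756 | $\Theta(\Delta^{-1/2})$ |
| Algorithm 3, $c=0.5$ | 0.543 | $0.765\ln(1/\Delta)$ |
| Algorithm 3, $c=1$ | 0.690 | $0.334\ln(1/\Delta)$ |
| Algorithm 3, $c=2$ | 1.563 | $0.084\ln(1/\Delta)$ |

## 6 | CONCLUSION AND FUTURE WORK

For a stationary concept with a small unknown margin, we have found the optimal asymptotic trade-off between non-preferred iterations and switches, both in general and for renewal algorithms. Square-root boundaries attain both optima, and neither $s(r)$ nor $\rho(\gamma)$ depends on $N$.

The lower-order terms of Algorithm 3 depend on $N$ and have not been optimized. Our totals start from the initial state, so recovery from a drift at an arbitrary later time remains to be studied.

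## APPENDIX

## A PROOFS OF LEMMAS AND PROPOSITIONS

### A.1 Proof for Lemma 3

We use Wiener's second Tauberian theorem [19]. Let $\mathcal W$ be the class of continuous functions $k$ on $\mathbb R$ with $\sum_{j\in\mathbb Z}\max_{[j,j+1]}|k|<\infty$. Let $\chi$ be a measure with $\sup_x\chi([x,x+1])<\infty$. Suppose
$$\int k(u-x)\,\chi(du)\to A\int k(u)\,du\qquad(x\to\infty)\tag{A1}$$
for one $k\in\mathcal W$ whose Fourier transform has no real zero. The theorem states that (A1) then holds for every function in $\mathcal W$.

Let $\chi$ put mass $\sum_y\nu(t,y)$ at $\frac12\ln t$. Write $x=-\ln\theta$ and $a=\theta\sqrt t$. The law of large numbers gives $e_t\to0$, so (3) holds. A sign change at $t\ge2$ has $c\sqrt t\le y\le c\sqrt t+1$.

For $\theta\le1$ and $1\le a\le e$, such a change has $D_\theta\ge2e^{-e^2/2}\sinh c$. The first identity in (3) therefore bounds $\chi([x,x+1])$ uniformly in $x$.

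Put $k(u)=2\sinh(ce^u)\exp(-e^{2u}/2)$. Then $k\in\mathcal W$ and $\int k=K(c)$. On the support of $\nu$, (1) gives
$$0\le D_\theta\le2\sinh((c+1)a)\,e^{-a^2/3}.$$
Also, $D_\theta-k(\ln a)\to0$ as $\theta\to0$, uniformly for $a$ in compact subsets of $(0,\infty)$. As a function of $\ln a$, the displayed bound lies in $\mathcal W$, and so does $a^2$ times it. Hence (3) becomes
$$\int k(u-x)\chi(du)=1+o(1),\qquad\theta^2m_c(\theta)=\int e^{2(u-x)}k(u-x)\chi(du)+o(1).\tag{A2}$$

The Fourier transform of $k$ at $\omega\in\mathbb R$ is $G(c)$, where
$$G(z)=\int_0^\infty a^{i\omega-1}\,2\sinh(az)\,e^{-a^2/2}da .$$
Integration by parts gives $G''-zG'=i\omega G$, and $G(0)=0$. Suppose $G(c)=0$. Multiplying the equation by $\overline G e^{-z^2/2}$ and integrating gives
$$-\int_0^c|G'|^2e^{-z^2/2}dz=i\omega\int_0^c|G|^2e^{-z^2/2}dz .$$
Taking real parts forces $G'=0$ on $[0,c]$. This contradicts $G'(0)=2^{(1+i\omega)/2}\Gamma((1+i\omega)/2)\ne0$.

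So Wiener's theorem applies with $A=1/K(c)$. Applied to $e^{2u}k(u)$, it gives $\theta^2m_c(\theta)\to K''(c)/K(c)$ by (A2). Applied to continuous functions above and below an indicator, it gives $\chi((x,x+1])\to1/K(c)$. Summing over unit intervals up to $\frac12\ln n$ proves the claim about $V_c$. $\square$

### A.2 Proof for Lemma 4

(i) Couple $Z$ with a $P_\theta$-walk whose steps are no larger than those of $Z$. By induction, $\sigma_t$ is a nondecreasing function of the path. For $t\ge1$ it is also an odd function of the path and does not depend on $\sigma_0$. Thus $P(\sigma_t=-1)\le P_\theta(\sigma_t=-1)=e_t/2$ for $t\ge1$. Summing proves (i).

(ii) Let $U_j$ count the changes at steps in $(2^j,2^{j+1}]\cap[1,n]$, for $j\ge0$. The following argument applies whenever the conditional means are nonnegative, including under $P_0$.

Write $Z$ as a martingale plus a nondecreasing process. Between an upward change and the next downward change in the block, the martingale falls by at least $2c\,2^{j/2}$. These time intervals, cut off at the end of the block, are disjoint and are bounded by stopping times. So the squared martingale increments over them have expected sum at most $2^j$.

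The expected number of completed up-down pairs is therefore at most $1/(4c^2)$. Hence $EU_j\le C_0:=2+1/(2c^2)$. The same bound holds conditionally for the number of changes remaining in the block after any given change. It follows that $E[U_j(U_j-1)/2]\le C_0^2$.

Suppose $b^22^{j+1}\le1$. Let $\Lambda$ be the likelihood ratio of the first $2^{j+1}$ steps with respect to $P_0$. Then
$$E_0(\Lambda-1)^2\le(1+b^2)^{2^{j+1}}-1\le b^22^{j+2}.$$
By Cauchy–Schwarz, $EU_j\le E_0U_j+O(b\,2^{j/2})$. These errors sum to $O(1)$ over all such $j$.

There are $O(1+\ln(1+b^2n))$ other nonempty blocks, each contributing at most $C_0$. Step 1 contributes at most one change. $\square$

### A.3 Proof for Proposition 2

All estimates are uniform over concepts of margin $\Delta$. Constants may depend on $N$ and $c$.

Let $v_i=2p_i-1$ be the mean score of expert $i$. Let $\beta$ be a most probable non-preferred expert, and put $b=-v_\beta\in[\Delta,1]$. Every expert other than $\alpha$ and $\beta$ has $p_i<1/4$, so $v_i<-1/2$.

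Orient the counter of $\{\alpha,\beta\}$ so that the positive sign selects $\alpha$. Its steps have conditional mean $\Delta$ or $b$. If it is used only finitely often, extend it by independent steps of mean $\Delta$. Let $Y$ be the number of times it selects $\beta$. Lemmas 3 and 4(i) give
$$EY\le(r(c)+o(1))\Delta^{-2}.\tag{A3}$$

**Exceptional epochs.** Let $\mathcal B_j$ be the event that, for some expert $i$, one of the following occurs in epoch $j$:

- There is a test phase, and the mean score of $i$ in it differs from $v_i$ by more than $\varepsilon_j$.
- The sum of $\xi_t-v_i$ over the main-phase iterations selecting $i$ has absolute value at least $h_j$.

The Hoeffding–Azuma inequality gives $P(\mathcal B_j)\le4Ne^{-2j^2}$. Call epoch $j$ *clean* if $j\ge5$ and none of $\mathcal B_{j-2},\mathcal B_{j-1},\mathcal B_j$ occurs. Epoch $j$ has length at most $(N+1)2^{(j+2)^2}$. So the epochs that are not clean have expected total length $O(1)$.

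Outside $\mathcal B_j$, epoch $j$ can certify only $\alpha$. Also, its test phase keeps $\alpha$ and keeps only experts with $v_i\ge-2\varepsilon_j$. Since $\varepsilon_j\le1/4$ for $j\ge4$, we obtain the following.

(†) Suppose $j\ge4$ and neither $\mathcal B_{j-1}$ nor $\mathcal B_j$ occurs. Then the main phase of epoch $j$ either selects $\alpha$ throughout or uses the counter of $\{\alpha,\beta\}$. The second case requires a test phase in epoch $j$, and it requires $b\le2\varepsilon_j$.

**Test phases.** Let $J$ be the least $j\ge4$ with $\Delta\sqrt{n_{j+2}}\ge8j$. This inequality holds for all later $j$ as well. As $\Delta\to0$,
$$J\to\infty,\qquad J=O\big(\sqrt{\ln(1/\Delta)}\big),\qquad n_{J+1}\le64J^2\Delta^{-2}.$$

Let $j\ge J$, and suppose $\mathcal B_j$ does not occur. If $\alpha$ is selected in at least half of the main phase, its total score is at least $\Delta n_{j+2}/2-h_j\ge h_j$. It is then certified.

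By (†), a clean epoch $j>J$ can therefore have a test phase only if $Y>n_{j+1}/2$. This has probability at most $2EY/n_{j+1}$. The expected number of clean test phases is thus at most $J+O(1)$. Since $n_j/n_{j+1}=2^{-2j-1}$, their expected total length is at most
$$N\sum_{j\le J}n_j+2N\,EY\sum_{j>J}\frac{n_j}{n_{j+1}}=O(J^24^{-J}\Delta^{-2})=o(\Delta^{-2}).$$
Together with (†) and (A3), this proves $\mathcal A\le r(c)$.

**Switches.** A clean epoch without a test phase selects $\alpha$ throughout. A clean epoch with a test phase has at most $N+2$ switches besides the changes of the counter, including its two boundaries. So switches other than counter changes in clean epochs have expected number $O(J)$.

Let $J'$ be the last $j$ with $b\le2\varepsilon_j$. Since $b\ge\Delta$, we have $J'=O(\sqrt{\ln(1/\Delta)})$. By (†), every counter change in a clean epoch occurs within the counter's first $n=2n_{J'+2}$ steps. Moreover,
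$$\Delta^2n\le b^2n\le32J'^2\,2^{4J'+4}.$$
By Lemmas 4(ii) and 3, the expected number of these changes is at most
$$V_c\big(\Delta^{-2}e^{O(J')}\big)+O(J')\le(1+o(1))\frac{\ln(1/\Delta)}{K(c)}.$$

Proposition 1 supplies the matching lower bound on $S$. It also rules out $\mathcal A<r(c)$, since we could then apply it with a smaller value of $c$. $\square$

### A.4 Proof for Proposition 4

We use [15, Theorems 1 and 3] for the simple symmetric walk, with starting point 1, time shift 0 and boundary coefficient $-c$. For $\tau=\min\{t:Z_t\ge c\sqrt t+1\}$, these theorems give
$$P_0(\tau>n)\sim C_*n^{-q/2},\qquad C_*>0.$$
Here $q$ is the least positive zero of $q\mapsto\mathsf D_q(-c)$, and $\mathsf D_q$ is the parabolic cylinder function.

For $0<q<1$, the standard integral representation reads $e^{c^2/4}\mathsf D_q(-c)=F_q(c)/\Gamma(-q)$. The factor $e^{ac-a^2/2}-1$ is positive for $0<a<2c$ and negative for $a>2c$. So $(2c)^qF_q(c)$ is strictly increasing in $q$ on $(0,1)$. For $c=c_\gamma$, the least positive zero is therefore $q=\gamma$.

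Consider $\theta^{-\gamma}$ times the $P_0$-law of $a=\theta\sqrt\tau$. As $\theta\to0$, this measure converges vaguely on $(0,\infty)$ to $C_*\gamma a^{-1-\gamma}da$. Its mass on $(a,\infty)$ is $O(a^{-\gamma})$, uniformly in $\theta$.

Since $c\sqrt\tau\le Z_\tau\le c\sqrt\tau+2$, (1) gives, locally uniformly in $a\in(0,\infty)$,
$$\theta^2\tau\Lambda_\theta(\tau,Z_\tau)\to a^2e^{ac-a^2/2},\qquad D_\theta(\tau,Z_\tau)\to2\sinh(ac)e^{-a^2/2}.$$
Both left sides are $O(ae^{-a})$. Summing over dyadic intervals shows that $a<\eta$ contributes $O(\eta^{1-\gamma})$ to their integrals against this measure. Large $a$ is uniformly negligible too.

Hoeffding's inequality gives $T(\theta)<\infty$ for $\theta>0$, so (4) applies. We obtain
$$\theta^{2-\gamma}T(\theta)\to C_*\gamma F''(c),\qquad\theta^{-\gamma}L(\theta)\to C_*\gamma\,(F(c)-F(-c)).$$

By coupling, the mean visit length is nondecreasing in the expert's success probability. Every non-preferred expert has $p_i\le(1-\Delta)/2$, and at most one has $p_i\ge1/4$. Hence $t_A=T(\theta)+O(N)\sim T(\theta)$. Lemma 5 and (6) complete the proof. $\square$
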